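\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\def\nh{\noindent\hangindent=0.45truecm\hangafter=1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\bf\large Finite-sample valid and asymptotically optimal confidence regions\\
for linear models with spatial errors on arbitrary networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract }
We construct confidence regions for the autoregressive parameter of a linear model with spatial errors, alone or jointly with regression slopes. Their coverage is at least nominal for every sample size, weight matrix and innovation distribution. For smooth positive densities with more than four moments, the underlying test attains the local asymptotic power envelope of the invariant tests that know the density. The convergence is uniform over all row-standardized weight matrices and all designs of bounded dimension with an intercept. The likelihood need not be locally asymptotically normal, and the autoregressive parameter need not be consistently estimable.

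\section*{1. Introduction}

Regression errors attached to the units of a map or a network are commonly described by the spatial error model (SEM)
\begin{equation}\label{model}
Y=\mu\one+X\beta+u_{(n)},\qquad u_{(n)}=\rho Wu_{(n)}+\sigma\ep .
\end{equation}
Here $Y$ contains $n$ responses, $\one$ is the vector of ones, and $\ep=(\ep_1,\ldots,\ep_n)^\tau$ contains the innovations. The design $X$ and the $n\times n$ weight matrix $W$ are known and non-random.

Inference in (\ref{model}) has involved a trade-off. A likelihood is efficient, but it needs the innovation density. Qin (2018) avoided this need by writing the Gaussian score as a martingale, as in Kelejian and Prucha (2001), and applying empirical likelihood (EL) to its increments; see also Jin and Lee (2019). His simulations show both sides of the trade-off. Nominal $0.95$ Gaussian likelihood ratio regions cover with probability as low as $0.80$ under $t(5)$ innovations, even at $n=345$. EL regions improve with $n$, but their coverage is as low as $0.78$ at $n=49$. EL also uses only the information in the Gaussian score. Finally, Qin's theorem needs bounded row and column sums and information of order $n$. This excludes large groups (Lee, 2004), dominant units and near unit roots.

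In this article we show that the trade-off is unnecessary. We give one procedure with the following two properties.
\begin{itemize}
\item Its coverage is at least nominal for every $n$, $W$, $X$ and every exchangeable law of $\ep$.
\item Its local power is asymptotically that of the best invariant test that knows the innovation density. The only condition on the network is $W\one=\one$.
\end{itemize}

The closest earlier results are those of Robinson (2010) and Lee and Robinson (2020), who carried adaptive inference (Stone, 1975; Bickel, 1982) over to spatial models. The second paper includes tests and estimators for the SEM. Both restrict the weights so as to obtain normal limits, and their levels are asymptotic. Outside the locally asymptotically normal setting, Jansson (2008) and Zhou et al.\ (2019) found semiparametric power envelopes for a time series with a unit root, by analysing its particular limit experiment. For general covariance structures, best invariant tests have been studied under normal or elliptical errors (King, 1980; Preinerstorfer and P\"otscher, 2017). Ranks are known to reconcile distribution-freeness with efficiency in many locally asymptotically normal models (H\'ajek, 1962; Hallin and Werker, 2003). We know of no earlier result that combines finite-sample validity and oracle power in the SEM, or that gives adaptivity uniformly over networks.

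Several of our ingredients are classical. Permutation tests of spatial correlation appear in Cliff and Ord (1973), and the permutation of a likelihood goes back to Lehmann and Stein (1949). Nuisance coefficients are removed as in Dufour (1990) and Berger and Boos (1994). The difficulty is that an arbitrary sequence of networks has no common limit experiment, and no fixed score statistic is sufficient. We add a little noise to the residuals, so that they mimic an SEM whose innovation density is smooth and easy to estimate. We then show that the likelihood ratio of an affine perturbation of a product measure is stable under this smoothing, uniformly in the dimension and in the perturbation.

Section 2 gives the construction and the main results. Section 3 applies them to several kinds of network. The proofs are in Section 4.

\section*{2. Main Results}

Write $X\beta=X_1\beta_1+X_2\beta_2$, where either part may be absent. The parameter of interest is $\theta=(\rho,\beta_1)$. We consider only values of $\rho$ for which $A(\rho)=I-\rho W$ is nonsingular. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

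Fix a value $\theta_0=(\rho_0,\beta_{10})$ to be tested, and put
\[
A_0=A(\rho_0),\qquad y=A_0(Y-X_1\beta_{10}),\qquad C=I-n^{-1}\one\one^\tau .
\]
Let the columns of the $n\times k$ matrix $Z$ be an orthonormal basis for the column space of $CA_0(\one,X_2)$, and let $M=C-ZZ^\tau$. Under $\theta_0$, the vector $y-\sigma\ep$ lies in the span of $(\one,Z)$. A test is called \emph{invariant} if it is unchanged when $y$ is multiplied by a positive number or shifted by an element of this span.

We first derive the likelihood, supposing for this purpose that $W\one=\one$. Let
\[
G=WA_0^{-1},\qquad \bar G=\frac{\tr(CG)}{n-1},\qquad H=CG-\bar GC .
\]
Then $H\one=0$, $\one^\tau H=0$ and $\tr H=0$. For an alternative $\theta$ with $(\rho-\rho_0)\bar G<1$, define
\begin{equation}\label{Dv}
t=\frac{\rho-\rho_0}{1-(\rho-\rho_0)\bar G},\qquad D=-tH,\qquad v=-CA(\rho)X_1(\beta_1-\beta_{10})/\sigma .
\end{equation}
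Direct substitution gives $I+D=(I-C)+(1+t\bar G)CA(\rho)A_0^{-1}$, with $1+t\bar G>0$. Since $\one$ is an eigenvector of $A(\rho)A_0^{-1}$, it follows that
\[
CA_0A^{-1}(\rho)=(1+t\bar G)\,C(I+D)^{-1}.
\]
Hence, under $\theta$, every invariant test behaves as if
\begin{equation}\label{canon}
y=(I+D)^{-1}(\ep-v).
\end{equation}

The local alternatives are the pairs $a=(D,v)$ in the set $\cA_n(K)$ defined by
\begin{gather}
D\one=0,\qquad \one^\tau D=0,\qquad \tr D=0,\qquad \one^\tau v=0,\label{cent}\\
\|D\|_F+\|v\|\le K,\qquad \|(I+D)^{-1}\|\le K.\label{bdd}
\end{gather}
We do not require $D$ to have the form (\ref{Dv}). For that form, (\ref{bdd}) selects $t$ of order $1/\|H\|_F$, so the network determines its own rate.

Let $\Pi$ be a probability measure on $\cA_n(K)$, chosen by the user. A point mass leads to a point-optimal test, and other choices lead to weighted average power. If the $\ep_i$ are independent with density $f$, let $\pi_f(\phi)$ be the $\Pi$-average of the rejection probability of a test $\phi$ under (\ref{canon}). For $0<\alpha<1$, the power envelope for known $f$ is
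\[
\pi_f^*=\sup\{\pi_f(\phi):\ \phi\hbox{ is invariant and }E_f\phi(\ep)\le\alpha\}.
\]
The competing tests may depend on $f$, and they need to have level $\alpha$ only at $f$.

For a positive density $g$ and a set $S\subset R^k$, put
\[
p_g(y)=\prod_{i=1}^ng(y_i),\qquad q_{g,a}(y)=|\det(I+D)|\,p_g(y+Dy+v),
\]
\[
L_{g,a}(y;S)=\frac{\int_Sq_{g,a}(y+Zb)\,db}{\int_Sp_g(y+Zb)\,db},\qquad L_{g,a}(y)=L_{g,a}(y;R^k).
\]
The integrals are omitted if $k=0$. Thus $L_{g,a}(y)$ is the likelihood ratio of $(I-ZZ^\tau)y$ when the innovation density is $g$.

We now remove the dependence on the density. Choose $m=m_n\ge1$ with
\begin{equation}\label{m}
m\to\infty,\qquad \log m=o(\log\log n),
\end{equation}
and put $h=1/m$. Let $\kappa$ be the standard logistic density, $\kappa_h(z)=\kappa(z/h)/h$, and $B_R=\{b\in R^k:\|b\|\le R\}$. Independently of the data and of each other, draw $\xi_1,\ldots,\xi_n$ from $\kappa$ and $U$ from the uniform law on $(0,1)$. With $x=\sqrt n\,My/\|My\|$, or $x=0$ if $My=0$, define
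\begin{equation}\label{T}
\begin{gathered}
\hat g(z)=\frac1n\sum_{i=1}^n\kappa_h(z-x_i),\\
T(y)=\int\min\{L_{\hat g,a}(x+h\xi;B_{m^2}),\,m\}\,\Pi(da)+hU .
\end{gathered}
\end{equation}

For $b\in R^k$, let $T^*_b$ be the statistic (\ref{T}) computed from a uniformly random permutation of the entries of $x+Zb$, with fresh copies of $\xi$ and $U$. Let
\[
p(b)=P\{T_b^*\ge T(y)\mid y,\xi,U\}.
\]
If $k\ge1$, put
\[
\gamma=\alpha n^{-1/4},\qquad
\mathcal B=\Big\{b:\ \|b\|^2\le\frac{k(n+\|b\|^2)}{\gamma(n-1)}\Big\}.
\]
If $k=0$, put $\gamma=0$ and $\mathcal B=\{0\}$. The test $\phi_n$ rejects $\theta_0$ when $My\ne0$ and
\[
\sup_{b\in\mathcal B}p(b)\le\alpha-\gamma .
\]
It is invariant, because it depends on $y$ only through $x$. With a measure $\Pi$ chosen for each $\theta_0$, the confidence region $\mathcal R_n$ is the set of values $\theta_0$ that are not rejected.

Optimality will be proved under the following assumptions.

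\medskip
A1. The $\ep_i$ are independent with a common density $f$, mean $0$ and variance $1$, and $E|\ep_1|^{4+\eta}<\infty$ for some $0<\eta\le1$.

A2. The density $f$ is positive and absolutely continuous, and $\psi=-f'/f$ satisfies $E\{(1+\ep_1^2)\psi^2(\ep_1)\}<\infty$.

A3. $W\one=\one$, and $X_2$ has at most $k_0$ columns, where $k_0$ is fixed.

\medskip
{\bf Remark 1. } The moment condition in A1 is that of Qin (2018), and A2 asks for finite Fisher information for location and scale. Nothing is assumed about the signs, sparsity, column sums or spectrum of $W$, or about the leverages of $X$.

The intercept in (\ref{model}) cannot be dropped. On the complete graph without regressors, $Y$ is exchangeable for every $\rho$. A test of $\rho=0$ that is valid under exchangeability therefore has power at most $\alpha$. If $\mu=0$ were known, the studentized sample mean would give non-trivial power.

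\begin{theo}\label{t1}
Suppose only that $\ep_1,\ldots,\ep_n$ are exchangeable. Then for all $n\ge2$, $W$, $X$, $\Pi$ and all parameter values,
\[
P(\theta\in\mathcal R_n)\ge1-\alpha .
\]
Equality holds if $k=0$ and $P(\ep_1=\cdots=\ep_n)=0$.
\end{theo}

\begin{theo}\label{t2}
Suppose that A1 to A3 hold, and fix $K$. As $n\to\infty$,
\begin{equation}\label{main}
0\le\pi_f^*-\pi_f(\phi_n)\to0
\end{equation}
uniformly over all $W$ and $X$ satisfying A3, all $\theta_0$, and all probability measures $\Pi$ on $\cA_n(K)$. With the same uniformity, under $\theta_0$,
\begin{equation}\label{main2}
P(\theta_0\in\mathcal R_n)\to1-\alpha,\qquad E\Big|T(y)-\int L_{f,a}(\ep)\,\Pi(da)\Big|\to0 .
\end{equation}
\end{theo}

Thus, asymptotically, knowledge of $f$ cannot lower the $\Pi$-average probability that an invariant region covers the false value $\theta_0$. By (\ref{main2}), $T$ recovers the true likelihood ratio itself, so the auxiliary noise matters in the limit only for breaking ties.

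\medskip
{\bf Remark 2. } The optimality is local, in the sense of (\ref{bdd}), and we make no claim about more distant alternatives. It concerns $\rho$ and $(\rho,\beta_1)$. Projecting $\mathcal R_n$ gives valid regions for slopes alone, but we do not claim that these are optimal. The slow growth in (\ref{m}) is a sufficient condition for Theorem \ref{t2}, whereas Theorem \ref{t1} holds for every $m$. We have not studied the choice of $m$ numerically.

\section*{3. Examples}

Let $\chi(z)=z\psi(z)-1$, $s=(\psi,\chi)^\tau$ and $J=(J_{ij})=E\{s(\ep_1)s^\tau(\ep_1)\}$. Recall that $J_{11}\ge1$, with equality only for normal innovations. Functions are applied to vectors entry by entry. In this section $\theta=\rho$.

\medskip
{\bf Regular networks. } Let $\tilde H=H/\|H\|_F$. Write $d$ for the vector of its diagonal entries and $H^\circ$ for its off-diagonal part. Put
\[
\iota_n=J_{11}\|H^\circ\|_F^2+\tr\{(H^\circ)^2\}+J_{22}\|d\|^2-J_{12}^2\|Z^\tau d\|^2/J_{11}.
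\]

\begin{coro}\label{c1}
Suppose that A1 to A3 hold, $\|\tilde H\|\to0$, $\max_i(ZZ^\tau)_{ii}\to0$ and $\iota_n\to\iota>0$. Let $\Pi$ give mass $1/2$ to each of $(\pm t_0\tilde H,0)$, for a fixed $t_0>0$. Then for every real $t$, the power of $\phi_n$ at $(-t\tilde H,0)$ tends to
\[
P\{|N(t\sqrt\iota,1)|>z_{\alpha/2}\},
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ point of $N(0,1)$.
\end{coro}

This is the power function of the best unbiased test in the limit experiment with $f$ known. For a comparison, suppose that $d=0$, as on a torus. Then $\iota_n=J_{11}+\tr(\tilde H^2)$. The Gaussian score $\ep^\tau\tilde H\ep$, which underlies EL, has variance $1+\tr(\tilde H^2)$. Its covariance with the true score $\psi(\ep)^\tau\tilde H\ep$ is the same number. For symmetric $W$, the ratio of squared Pitman efficacies is therefore $(J_{11}+1)/2$. This equals $9/8$ for $t(5)$ innovations and $3/2$ for Laplace innovations, and it is unbounded in $f$.

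\medskip
{\bf Two large groups. } Divide the units into two equal groups, and let each unit give equal weights to the other members of its group. Take $\rho_0=0$ and no regressors. If $\mathbf e$ has entries $\pm n^{-1/2}$ according to the group, then
\[
H=\frac n{n-2}\Big(\mathbf e\mathbf e^\tau-\frac C{n-1}\Big).
\]
Every fixed $\rho\in(-1,1)$ is a local alternative, with $t\to\rho$. By Lemma \ref{l3} below, no invariant test is consistent against it.

For non-normal $f$, put $S_1=\mathbf e^\tau\ep$ and $S_2=\mathbf e^\tau\{\psi(\ep)-\ep\}/\sqrt{J_{11}-1}$. These are asymptotically independent and standard normal. Lemma \ref{l2} gives
\begin{align*}
\log L_{f,a}(\ep)={}&\log(1-\rho)+(\rho-\rho^2/2)S_1^2\\
&+\rho\sqrt{J_{11}-1}\,S_1S_2-\tfrac12\rho^2(J_{11}-1)S_1^2+o_p(1).
\end{align*}
In the limit experiment, $S_1$ is $N(0,(1-\rho)^{-2})$, and $S_2$ given $S_1$ is $N(\rho\sqrt{J_{11}-1}\,S_1,1)$. The Gaussian score $\ep^\tau H\ep=S_1^2-1+o_p(1)$ is not asymptotically normal, and it ignores $S_2$. At $\rho=0.5$ and $\alpha=0.05$, its correctly calibrated one-sided test has limiting power $0.33$ for every $f$. The limiting power of $\phi_n$, with $\Pi$ placed at this alternative, tends to $1$ as $J_{11}$ increases.

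\medskip
{\bf Near unit roots. } Let $W$ be the standardized rook matrix on a square torus with $n$ sites. Its eigenvalues $\lambda_j$, indexed by frequencies $j\in\mathbb Z^2$, satisfy $1-\lambda_j\asymp\|j\|^2/n$. Take $\rho_0=1-c_0/n$ and $\rho=1-c_1/n$ with fixed $c_0,c_1>0$. Then $\bar G=O(\log n)$ and $\|H\|\asymp\|H\|_F\asymp n$. The ratios $(1-\rho\lambda_j)/(1-\rho_0\lambda_j)$ are bounded above and away from zero. So (\ref{bdd}) holds and Theorem \ref{t2} applies, although a few low frequencies dominate the score.

\medskip
{\bf Dominant units. } Again take two equal groups and $\rho_0=0$. Let all members of each group put their whole weight on one leader, who belongs to the other group. Two column sums of $W$ equal $n/2$. Theorem \ref{t2} covers $\rho=O(n^{-1/2})$. The information is now random, being proportional to the squared difference of the leaders' innovations.

\section*{4. Proofs}

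Assumptions A1 to A3 are in force, except in Lemma \ref{l1} and the proof of Theorem \ref{t1}. The letter $c$ denotes constants that do not depend on $n$, $Z$, $a$ or $\Pi$. Uniform statements are proved along arbitrary sequences. We write $\zeta=\ep+h\xi$, and $g=f*\kappa_h$ for the density of $\zeta_i$. In Lemmas \ref{l2} to \ref{l4}, $h$ may be any sequence in $[0,1]$ that tends to zero. The value $h=0$ means $g=f$.

We begin with two moment bounds. The first takes the place of a martingale decomposition and needs no ordering of the units. It is a known relative of the Efron--Stein inequality; compare Decreusefond and Halconruy (2019).

\begin{lemm}\label{l1}
(i) Let $V_1,\ldots,V_n$ be square integrable functions of $n$ independent random elements. Let $E_i$ denote integration over the $i$th element, and let $V_i^{(j)}$ be $V_i$ with the $j$th element replaced by an independent copy. If $E_iV_i=0$ for all $i$, then
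\[
E\Big(\sum_iV_i\Big)^2\le\sum_iEV_i^2+\sum_{i\ne j}E(V_i-V_i^{(j)})^2 .
\]
(ii) If the pairs $(V_i,V_i')$, $1\le i\le n$, are exchangeable and (\ref{cent}) holds, then
\begin{gather*}
E(V^\tau v)^2\le2\|v\|^2EV_1^2,\\
E(V^\tau DV')^2\le c\|D\|_F^2\{E(V_1V_1')^2+E(V_1V_2')^2\}.
\end{gather*}
\end{lemm}

{\bf Proof. } (i) The operators $N_j=I-E_j$ are commuting orthogonal projections in $L^2$, and $N_iV_i=V_i$. For $i\ne j$,
\[
E(V_iV_j)=E(N_jV_i\cdot N_iV_j)\le\tfrac12E(N_jV_i)^2+\tfrac12E(N_iV_j)^2 .
\]
Also $E(N_jV_i)^2=\frac12E(V_i-V_i^{(j)})^2$. Summing gives the bound.

(ii) The first moment equals $\|v\|^2\{EV_1^2-E(V_1V_2)\}$. The second equals
\[
\sum_{i,j,i',j'}d_{ij}d_{i'j'}E(V_iV_j'V_{i'}V_{j'}').
\]
Each expectation depends only on which indices coincide, and it is bounded by the quantity in braces in the statement. By inclusion and exclusion, the sum of $d_{ij}d_{i'j'}$ over one coincidence pattern is a fixed linear combination of sums in which only equalities are imposed. If some index is tied to no other, such a sum vanishes by (\ref{cent}). The remaining sums are $(\tr D)^2=0$, $\sum d_{ij}^2$, $\sum d_{ij}d_{ji}$ and $\sum d_{ii}^2$. All are bounded by $\|D\|_F^2$. \hfill$\Box$

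\medskip
For any pair $(D,v)$, not necessarily satisfying (\ref{cent}), put
\[
r_i^2=\sum_jd_{ij}^2+v_i^2,\qquad \vt_i=\Big(\sum_{j\ne i}d_{ij}\ep_j+v_i,\ d_{ii}\Big)^\tau,
\]
\[
\Lambda(D,v)=-\sum_i\vt_i^\tau s(\ep_i)-\frac12\sum_i\vt_i^\tau J\vt_i .
\]
Since $Es(\ep_1)=0$, Lemma \ref{l1}(i) shows that $E|\Lambda(D,v)|$ is bounded when $\sum r_i^2$ is bounded. The next lemma adapts Le Cam's square root expansion to shifts that may depend on all other coordinates.

\begin{lemm}\label{l2}
If $\sum r_i^2=O(1)$ and $\max r_i\to0$, then
\[
\sum_{i=1}^n\log\frac{(1+d_{ii})\,g\{\zeta_i+(D\zeta+v)_i\}}{g(\zeta_i)}=\Lambda(D,v)+o_p(1).
\]
\end{lemm}

{\bf Proof. } \emph{Step 1: differentiability, uniformly in $h$.} Let $\psi_g$ and $s_g$ be the scores of $g$. From $g'=f'*\kappa_h$ we get
\[
\psi_g(\zeta_1)=E\{\psi(\ep_1)\mid\zeta_1\},\qquad
\zeta_1\psi_g(\zeta_1)=E\{(\ep_1+h\xi_1)\psi(\ep_1)\mid\zeta_1\}.
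\]
For any square integrable function of $\ep_1$, its conditional expectation given $\zeta_1$ converges to it in $L^2$. This follows by approximation with bounded continuous functions. Hence $Es_g(\zeta_1)=0$ and
\begin{equation}\label{score}
E\|s_g(\zeta_1)-s(\ep_1)\|^2\to0 .
\end{equation}

Put $F=\sqrt g$. Then $F\to\sqrt f$ in $L^2(dz)$. By (\ref{score}), the $L^2(dz)$ norms of $F'$ and $zF'$ converge to those of $(\sqrt f)'$ and $z(\sqrt f)'$. These functions also converge as distributions, so they converge in $L^2(dz)$.

For $\vt=(\vt^1,\vt^2)^\tau$ with $|\vt^2|\le1/2$, define the unitary operator
\[
\mathcal V_\vt F(z)=(1+\vt^2)^{1/2}F\{(1+\vt^2)z+\vt^1\},
\]
where the superscripts on $\vt$ denote coordinates. The partial derivatives of $\mathcal V_\vt F$ in $L^2(dz)$ are
\[
\mathcal V_\vt F'\quad\hbox{and}\quad(1+\vt^2)^{-1}\mathcal V_\vt\{F/2+(z-\vt^1)F'\}.
\]
The operators $\mathcal V_\vt$ are strongly continuous in $\vt$. The continuity is uniform on the convergent sequences $F$, $F'$ and $zF'$. Put
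\[
e(z,\vt)=\mathcal V_\vt F(z)/F(z)-1+\tfrac12\vt^\tau s_g(z).
\]
Integrate the derivatives along segments parallel to the axes, leaving the origin along the second axis. This gives a bounded function $\omega$, not depending on $n$, with $\omega(0+)=0$ and
\begin{equation}\label{dqm}
\|e(\cdot,\vt)-e(\cdot,\vt')\|_{L^2(g)}\le\|\vt-\vt'\|\,\omega(\|\vt\|+\|\vt'\|)
\end{equation}
whenever $\vt'=0$, or $\vt$ and $\vt'$ have the same second coordinate.

\emph{Step 2: the remainders.} Let $\tilde\vt_i$ be $\vt_i$ with $\zeta$ in place of $\ep$. It is independent of $(\ep_i,\xi_i)$, and $E\|\tilde\vt_i\|^4\le cr_i^4$. Put
\[
e_i=e(\zeta_i,\tilde\vt_i),\qquad w_i=e_i-\tfrac12\tilde\vt_i^\tau s_g(\zeta_i),\qquad Q=\sum_i\tilde\vt_i^\tau J\tilde\vt_i .
\]
The sum in the lemma is $2\sum\log(1+w_i)$. By (\ref{dqm}) and the Cauchy--Schwarz inequality, uniformly in $i\ne j$,
\[
Ee_i^2=r_i^2\,o(1),\qquad E(e_i-e_i^{(j)})^2=d_{ij}^2\,o(1).
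\]
Lemma \ref{l1}(i) gives $\sum(e_i-E_ie_i)=o_p(1)$. Since $E_i(1+w_i)^2=1$, we have $E_ie_i=E_iw_i=-\frac12E_iw_i^2$. Also $\sum E_iw_i^2=Q/4+o_p(1)$, by (\ref{score}) and $\sum Ee_i^2\to0$. Therefore
\begin{equation}\label{w1}
2\sum_iw_i=-\sum_i\tilde\vt_i^\tau s_g(\zeta_i)-Q/4+o_p(1).
\end{equation}

\emph{Step 3: the squares.} Let $\delta>0$. For large $n$, the matrix $s_g(\zeta_i)s_g^\tau(\zeta_i)-J$ is within $\delta$ in $L^1$ of a fixed bounded centred matrix function $\Omega(\ep_i)$. By Lemma \ref{l1}(i),
\[
E\Big\{\sum_i\tilde\vt_i^\tau\Omega(\ep_i)\tilde\vt_i\Big\}^2\le c_\delta\Big(\sum_ir_i^4+\sum_{i\ne j}d_{ij}^2r_i^2\Big)\to0 .
\]
By independence, the approximation costs at most $c\delta$ in $L^1$. Hence $\sum w_i^2=Q/4+o_p(1)$.

The variables $\{\tilde\vt_i^\tau s_g(\zeta_i)/r_i\}^2$ with $r_i>0$ are uniformly integrable. Together with $\max r_i\to0$ and $\sum Ee_i^2\to0$, this gives $\max|w_i|=o_p(1)$. Expanding the logarithm and using (\ref{w1}), we obtain
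\[
2\sum_i\log(1+w_i)=-\sum_i\tilde\vt_i^\tau s_g(\zeta_i)-Q/2+o_p(1).
\]

\emph{Step 4: removing the noise.} Since $\sum E\|\tilde\vt_i-\vt_i\|^2=O(h^2)$, we may replace $\tilde\vt_i$ by $\vt_i$ in $Q$. The two linear terms differ by
\[
\sum_i\tilde\vt_i^\tau\{s_g(\zeta_i)-s(\ep_i)\}+h\sum_{i\ne j}d_{ij}\psi(\ep_i)\xi_j .
\]
This tends to zero in $L^2$ by (\ref{score}) and Lemma \ref{l1}(i). \hfill$\Box$

\medskip
Write $\cL_g(a;y)=q_{g,a}(y)/p_g(y)$. We now drop the condition $\max r_i\to0$.

\begin{lemm}\label{l3}
Let $a=a_n$ satisfy (\ref{bdd}). Then $\log\cL_f(a;\ep)=O_p(1)$, the sequence $\cL_f(a;\ep)$ is uniformly integrable, and
\[
E|\cL_g(a;\zeta)-\cL_f(a;\ep)|\to0 .
\]
\end{lemm}

{\bf Proof. } Fix $0<\delta<1/2$. At most $K^2/\delta^2$ indices have $r_i>\delta$. Let $(D^\delta,v^\delta)$ be $(D,v)$ with those rows set to zero. Then
\begin{align}
\log\cL_g(a;\zeta)={}&\Big\{\log|\det(I+D)|-\sum_{r_i\le\delta}\log(1+d_{ii})\Big\}\nonumber\\
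&+\sum_{r_i>\delta}\log\frac{g\{\zeta_i+(D\zeta+v)_i\}}{g(\zeta_i)}+\Lambda(D^\delta,v^\delta)+e_{n,\delta}.\label{split}
\end{align}
Here $\lim_{\delta\to0}\limsup_nP(|e_{n,\delta}|>\delta')=0$ for each $\delta'>0$. Otherwise a diagonal sequence would contradict Lemma \ref{l2}.

The eigenvalues $\lambda_j$ of $D$ satisfy $\sum|\lambda_j|^2\le K^2$ and $|1+\lambda_j|\ge1/K$. So $\log|\det(I+D)|-\tr D$ is bounded, and the term in braces is bounded for fixed $\delta$. The sum over $r_i>\delta$ has a bounded number of terms, whose arguments are $O_p(1)$. Moreover $f$ is positive and uniformly continuous, and $g\to f$ uniformly. This sum is therefore $O_p(1)$, and it differs by $o_p(1)$ from its value at $h=0$. Use (\ref{split}) both for the given $h$ and for $h=0$, and take $\delta$ small. We get
\begin{equation}\label{ratio}
\log\cL_f(a;\ep)=O_p(1),\qquad \log\cL_g(a;\zeta)-\log\cL_f(a;\ep)=o_p(1).
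\end{equation}

The inverse of the map $y\mapsto y+Dy+v$ corresponds to a pair $a'$ that satisfies (\ref{bdd}) with a larger constant. A change of variables gives
\[
E[\cL_f(a;\ep)1\{\cL_f(a;\ep)>R\}]=P\{\cL_f(a';\ep)<1/R\}.
\]
Uniform integrability follows from (\ref{ratio}) applied to $a'$. Using (\ref{ratio}) again, $E\{\cL_f(a;\ep)-\cL_g(a;\zeta)\}_+\to0$. Both variables have mean one, so their $L^1$ distance is twice this quantity. \hfill$\Box$

\begin{lemm}\label{l4}
Let $a=a_n\in\cA_n(K)$.

(i) For each $R>0$ there are random variables $\nu_0\in[0,1)$ and $\nu_1\ge0$, with $E\nu_j\le c/R^2$, such that
\[
L_{g,a}(\zeta)-\nu_1\le L_{g,a}(\zeta;S)\le L_{g,a}(\zeta)/(1-\nu_0)
\]
for every measurable set $S$ that contains $\{b:\|b+Z^\tau\zeta\|\le R\}$.

(ii) The sequence $L_{f,a}(\ep)$ is uniformly integrable, and $E|L_{g,a}(\zeta)-L_{f,a}(\ep)|\to0$.
\end{lemm}

{\bf Proof. } (i) Integrate $p_g(\zeta+Zb)$ and $q_{g,a}(\zeta+Zb)$ over $\|b+Z^\tau\zeta\|>R$, and divide by $\int p_g(\zeta+Zb)\,db$. Call the results $\nu_0$ and $\nu_1$. The inequalities are then immediate. The divisor is the marginal density of $(I-ZZ^\tau)\zeta$ at its observed value. Hence
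\[
E\nu_0=P(\|Z^\tau\zeta\|>R),\qquad E\nu_1=P\{\|Z^\tau(I+D)^{-1}(\zeta-v)\|>R\}.
\]
Chebyshev's inequality bounds both.

(ii) The variable $L_{f,a}(\ep)$ is the conditional expectation of $\cL_f(a;\ep)$ given $(I-ZZ^\tau)\ep$, so it is uniformly integrable. Put $v_b=v+(I+D)Zb$. Then
\begin{equation}\label{quot}
L_{g,a}(\zeta;S)=\frac{\int_S\cL_g\{(D,v_b);\zeta\}\,db}{\int_S\cL_g\{(0,Zb);\zeta\}\,db}.
\end{equation}
Take $S=B_{2R}$ with $R$ fixed. By Lemma \ref{l3} and Fubini's theorem, each integral is $O_p(1)$ and differs by $o_p(1)$ from its value at $h=0$. The denominator is bounded away from zero in probability, because $\log\cL_f\{(0,Zb);\ep\}=O_p(1)$ uniformly on $B_{2R}$. Hence $L_{g,a}(\zeta;B_{2R})-L_{f,a}(\ep;B_{2R})=o_p(1)$.

With probability at least $1-c/R^2$, part (i) applies to $S=B_{2R}$, both for the given $h$ and for $h=0$. Letting $R\to\infty$ gives $L_{g,a}(\zeta)-L_{f,a}(\ep)=o_p(1)$. Both variables have mean one, so convergence in $L^1$ follows as in Lemma \ref{l3}. \hfill$\Box$

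\medskip
Call $u\in R^n$ \emph{standardized} if $\sum u_i=0$ and $\sum u_i^2=n$. Let $d_1(u,f)$ be the $L^1$ Wasserstein distance between the empirical law of the entries of $u$ and $f$. It is the $L^1$ distance between the distribution functions, so A1 gives $Ed_1(\ep,f)\le cn^{-1/2}$. From now on $h=1/m$. Define
\[
T^\circ=\int\min\{L_{g,a}(\zeta),m\}\,\Pi(da)+hU .
\]
The next lemma will be applied to both the observed and the permuted residuals.

\begin{lemm}\label{l5}
Let $u$ be a standardized random vector such that the pairs $(u_i,\ep_i)$ are exchangeable and independent of $(\xi,U)$. Suppose that
\[
E|u_1-\ep_1|\le cn^{-1/4},\qquad E|u_1|^{4+\eta}\le c .
\]
Then $E|T(u)-T^\circ|\le cm^{-3}$.
\end{lemm}

{\bf Proof. } We compare the integrands for a fixed $a\in\cA_n(K)$. All bounds are uniform in $a$.

Call $V$ \emph{negligible} if $P(|V|>m^{-j})=O(m^{-j})$ for every $j$. Call $V$ \emph{moderate} if for every $j$ there is $j'$ with $P(|V|>m^{j'})=O(m^{-j})$. A negligible variable times a moderate one is negligible. A variable with $E|V|\le cm^c$ is moderate. By (\ref{m}), a variable with $E|V|\le cm^c(\log n)^{-\delta}$ for some $\delta>0$ is negligible.

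\emph{Step 1: reduction.} H\"older's inequality gives $E(u_1-\ep_1)^2\le cn^{-1/6}$. Put
\[
\hat b=Z^\tau u,\qquad \varsigma=(1-\|\hat b\|^2/n)^{1/2},\qquad \zeta'=u+h\xi,\qquad \zeta''=u/\varsigma+h\xi .
\]
Since $E\|\hat b\|^2=kn/(n-1)$, we may discard the event $\varsigma<1/2$, which has probability $O(1/n)$. Then $n(1/\varsigma-1)$ is moderate, and $\|\zeta''-\zeta'\|$ is negligible. By Lemma \ref{l1}(ii), applied to the rows of $D$, the norms $\|Du\|$ and $\|D\zeta'\|$ are moderate and $\|D(\zeta''-\zeta)\|$ is negligible. The residual vector of $u$ is $x=(u-Z\hat b)/\varsigma$, and $\|x-u\|\le2\|\hat b\|$. Thus
\begin{equation}\label{shift}
L_{\hat g,a}(x+h\xi;B_{m^2})=L_{\hat g,a}(\zeta'';S),\qquad S=\{b:\|b+\hat b/\varsigma\|\le m^2\}.
\end{equation}

Write $\ell=\log g$ and $\hat\ell=\log\hat g$. For $z\in R^n$, let
\[
\Phi_b(\ell,z)=\sum_i\big[\ell\{z_i+(Dz+v_b)_i\}-\ell(z_i)\big].
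\]
We shall prove that
\begin{equation}\label{stab}
\sup_{\|b\|\le2m^2}|\Phi_b(\hat\ell,\zeta'')-\Phi_b(\ell,\zeta)|\quad\hbox{is negligible.}
\end{equation}
With $\Delta=Dz+v_b$, Taylor's formula reads
\begin{equation}\label{taylor}
\Phi_b(\ell,z)=\ell'(z)^\tau\Delta+\sum_i\Delta_i^2\int_0^1(1-t)\,\ell''(z_i+t\Delta_i)\,dt .
\end{equation}

\emph{Step 2: the density estimate.} The logistic density satisfies $|\kappa^{(j)}|\le c\kappa$ for $j\le3$. Hence $|\ell^{(j)}|+|\hat\ell^{(j)}|\le cm^j$ for $1\le j\le3$. For $0\le j\le2$,
\[
\sup|\hat g^{(j)}-g^{(j)}|\le cm^{j+2}d_1(x,f),\qquad Ed_1(x,f)\le cn^{-1/4}.
\]
Let $\lambda=(\log n)^{1/2}$. On $[-2\lambda,2\lambda]$ we have $g\ge P(|\ep_1|\le2)\,\kappa_h(2\lambda+2)=n^{-o(1)}$. Also
\[
\Big|\frac{\hat g^{(j)}}{\hat g}-\frac{g^{(j)}}g\Big|\le\frac{|\hat g^{(j)}-g^{(j)}|+cm^j|\hat g-g|}g .
\]
It follows that $\Theta=\sup_{[-2\lambda,2\lambda]}|\hat\ell''-\ell''|$ is negligible.

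\emph{Step 3: the quadratic term of (\ref{taylor}).} For $\|b\|\le2m^2$,
\[
|(D\zeta+v_b)_i|\le\Gamma_i:=|(D\zeta)_i|+|v_i|+2m^2\|\{(I+D)Z\}_{i\cdot}\|,
\]
and $\sum_i(E\Gamma_i^4)^{1/2}\le cm^4$. So $\|\Gamma\|$ is moderate, and $P(\max\Gamma_i>\lambda)\le cm^4/\lambda^2$. Put
\[
V_i=|u_i-\ep_i|+1\{|\zeta_i|>\lambda\},\qquad \Theta'=\|\zeta''-\zeta'\|+\|D(\zeta''-\zeta)\|.
\]
When $\max\Gamma_i\le\lambda$, the quadratic terms for $(\hat\ell,\zeta'')$ and $(\ell,\zeta)$ differ by at most
\[
cm^2\Theta'(\|\Gamma\|+\Theta')+\sum_i\Gamma_i^2\{cm^3(V_i+\Theta')+\Theta\}.
\]
This bound does not involve $b$. It is negligible, since $\Theta$ and $\Theta'$ are negligible and
\[
E\sum_i\Gamma_i^2V_i\le cm^4(EV_1^2)^{1/2}\le cm^4/\lambda .
\]

\emph{Step 4: the linear term of (\ref{taylor}).} This term is affine in $b$. It is therefore enough to show that
\begin{equation}\label{lin}
\hat\ell'(\zeta'')^\tau(D\zeta''+w)-\ell'(\zeta)^\tau(D\zeta+w)
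\end{equation}
is negligible when $w=v_b$ and $b$ is zero or a coordinate vector. These vectors $w$ are bounded and satisfy $\one^\tau w=0$. We make three replacements.

First replace $\zeta''$ by $\zeta'$. The error is at most
\[
cm^2\|\zeta''-\zeta'\|\,\|D\zeta'+w\|+cm\sqrt n\,(1/\varsigma-1)\|Du\|,
\]
which is negligible.

Next replace $\hat\ell$ by $\ell$. The entries of $D\zeta'+w$ sum to zero, so the error is
\[
\int(\hat\ell''-\ell'')(t)N(t)\,dt,
\]
where
\[
N(t)=\sum_i1\{\zeta_i'>t\}(D\zeta'+w)_i=-\sum_i1\{\zeta_i'\le t\}(D\zeta'+w)_i .
\]
This identity holds however $\hat\ell$ depends on the data. Use the first form of $N(t)$ for $t\ge0$ and the second for $t<0$. Lemma \ref{l1}(ii) and H\"older's inequality give
\[
EN^2(t)\le cE\big[\{1+(\zeta_1')^2+(\zeta_2')^2\}1\{|\zeta_1'|\ge|t|\}\big]\le c(1+|t|)^{-2-\eta}.
\]
The error is at most $\Theta\int|N|+cm^2\int_{|t|>\lambda}|N|$. The two integrals have means at most $c$ and $c\lambda^{-\eta/2}$, so the error is negligible.

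Finally replace $\zeta'$ by $\zeta$. The error is
\[
\ell'(\zeta')^\tau D(u-\ep)+\{\ell'(\zeta')-\ell'(\zeta)\}^\tau(D\zeta+w).
\]
The function $\ell$ is non-random, so Lemma \ref{l1}(ii) applies. We have $|\ell'|\le cm$ and $|\ell'(\zeta_i')-\ell'(\zeta_i)|\le cm^2\min(1,|u_i-\ep_i|)$. The second moment of the error is thus at most $cm^4n^{-1/12}$. This proves that (\ref{lin}) is negligible, and (\ref{stab}) follows.

\emph{Step 5: conclusion.} Outside an event of probability $O(m^{-4})$, both $\|\hat b/\varsigma\|$ and $\|Z^\tau\zeta\|$ are at most $m^2/4$, and the suprema in (\ref{stab}) for $a$ and for the pair $(0,0)$ are at most $m^{-4}$. The set $S$ in (\ref{shift}) then lies in $B_{2m^2}$. By (\ref{quot}),
\[
|\log L_{\hat g,a}(\zeta'';S)-\log L_{g,a}(\zeta;S)|\le2m^{-4}.
\]
Lemma \ref{l4}(i) also applies to $S$, with $R=m^2/2$. Therefore
\[
\big|\min\{L_{\hat g,a}(\zeta'';S),m\}-\min\{L_{g,a}(\zeta),m\}\big|\le cm^{-3}+\nu_1+m\nu_0 .
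\]
On the exceptional event the difference is at most $m$. Taking expectations and integrating over $\Pi$ proves the lemma. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t1}. } Let $\theta_0$ be the true value. By invariance, $T(y)=T(\ep)$. Let $T^*$ be the statistic computed from a random permutation of $\ep$ with fresh $\xi$ and $U$, and put $p_0=P\{T^*\ge T(\ep)\mid\ep,\xi,U\}$. Given the order statistics of $\ep$, the variables $T(\ep)$ and $T^*$ are independent and have the same law. This law is continuous because of $U$. Hence $p_0$ is uniform on $(0,1)$.

If $M\ep\ne0$, put $b_0=\sqrt n\,Z^\tau\ep/\|M\ep\|$. Then $x+Zb_0$ is a positive multiple of $C\ep$, so $p(b_0)=p_0$. For $k=0$ this proves both assertions. For $k\ge1$,
\[
\frac{\|b_0\|^2}{n+\|b_0\|^2}=\frac{\|Z^\tau\ep\|^2}{\|C\ep\|^2}.
\]
Given order statistics with $C\ep\ne0$, the right side has mean $k/(n-1)$. By Markov's inequality, $P(M\ep\ne0,\ b_0\notin\mathcal B)\le\gamma$. The rejection probability is thus at most $P(p_0\le\alpha-\gamma)+\gamma=\alpha$. \hfill$\Box$

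\medskip
{\bf Proof of Theorem \ref{t2}. } We work under $\theta_0$ and put $\bar L=\int L_{f,a}(\ep)\,\Pi(da)$. By Lemma \ref{l4}(ii), $\bar L$ is uniformly integrable and
\begin{equation}\label{ideal}
E|T^\circ-\bar L|\to0 .
\end{equation}
Let $F_n$ be the distribution function of $T^\circ$. Because of the term $hU$, it is Lipschitz with constant $m$.

Consider first the observed statistic. Let $\bar\ep$ be the mean of the $\ep_i$, $\hat\sigma=\|C\ep\|/\sqrt n$ and $u=C\ep/\hat\sigma$. Then
\[
E(u_1-\ep_1)^2=E\{\bar\ep^2+(1-\hat\sigma)^2\}=O(1/n).
\]
Since $\hat\sigma^2\ge(2n)^{-1}\sum_{j\le n/2}(\ep_{2j}-\ep_{2j-1})^2$, the probability of $\hat\sigma<1/2$ is exponentially small. Together with $|u_1|\le\sqrt n$, this gives $E|u_1|^{4+\eta}\le c$. As $T(y)=T(u)$, Lemma \ref{l5} yields
\begin{equation}\label{obs}
E|T(y)-T^\circ|\le cm^{-3}.
\end{equation}

Consider next the permutation laws. Let $\mathcal U_n$ be the set of standardized vectors $u^\circ$ with
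\[
d_1(u^\circ,f)\le n^{-1/4},\qquad n^{-1}\sum_i|u_i^\circ|^{4+\eta}\le E|\ep_1|^{4+\eta}+1 .
\]
Fix a non-random $u^\circ\in\mathcal U_n$. Draw a new sample $\ep^*$ from $f$, and arrange the entries of $u^\circ$ in the same order as those of $\ep^*$. The resulting vector $u$ is a uniformly random permutation of $u^\circ$, and the pairs $(u_i,\ep_i^*)$ are exchangeable. The monotone matching attains the Wasserstein distance, so
\[
E|u_1-\ep_1^*|\le d_1(u^\circ,f)+Ed_1(\ep^*,f)\le cn^{-1/4}.
\]
Apply Lemma \ref{l5}, and then Markov's inequality at the level $m^{-2}$. We obtain
\begin{equation}\label{perm}
\sup_{u^\circ\in\mathcal U_n}\sup_z|P\{T(u)<z\}-F_n(z)|\le c/m .
\end{equation}

For large $n$, $\mathcal B$ is a ball of radius $O(n^{1/8})$. Uniformly over $b\in\mathcal B$, the standardized version of $x+Zb$ has the form
\[
\{1+O_p(n^{-1/2})\}(C\ep+Zb'),\qquad \|b'\|=O_p(n^{1/8}).
\]
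Its distance $d_1$ from $f$ is $O_p(n^{-3/8})$. Moreover $n^{-1}\sum|(Zb')_i|^{4+\eta}\le n^{-1}\|b'\|^{4+\eta}=o_p(1)$. So all these vectors belong to $\mathcal U_n$ with probability tending to one. By (\ref{obs}) and (\ref{perm}),
\[
\sup_{b\in\mathcal B}|p(b)-\{1-F_n(T^\circ)\}|=o_p(1).
\]
Choose $c_n\ge0$ with $F_n(c_n)=1-\alpha$, and let $\phi^\circ=1\{T^\circ>c_n\}$. Since $F_n(T^\circ)$ is uniform and $\gamma\to0$,
\begin{equation}\label{same}
P(\phi_n\ne\phi^\circ)\to0 .
\end{equation}
Relations (\ref{ideal}), (\ref{obs}) and (\ref{same}) prove (\ref{main2}).

Finally, let $\phi$ be any invariant test with $E\phi\le\alpha$. It depends on $y$ only through $(I-ZZ^\tau)y$, so $\pi_f(\phi)=E(\phi\bar L)$. From $(\phi-\phi^\circ)(T^\circ-c_n)\le0$ we get
\[
E\{(\phi-\phi^\circ)T^\circ\}\le c_n(E\phi-\alpha)\le0 .
\]
Consequently
\[
\pi_f(\phi)-\pi_f(\phi_n)\le E|T^\circ-\bar L|+E(|\phi^\circ-\phi_n|\bar L).
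\]
The right side does not involve $\phi$. It tends to zero by (\ref{ideal}), (\ref{same}) and uniform integrability. By Theorem \ref{t1}, $\phi_n$ is itself one of the competing tests, so $\pi_f(\phi_n)\le\pi_f^*$. The sequences $Z$ and $\Pi$ were arbitrary, and $W$, $X$ and $\theta_0$ enter only through them. This proves (\ref{main}) with the stated uniformity. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{c1}. } Fix $t$ and $b$, and let $a=(-t\tilde H,0)$. Lemma \ref{l2} applies to $(-t\tilde H,v_b)$ with $h=0$. Since $\|H^\circ\|\le2\|\tilde H\|\to0$, the quantities
\[
\|H^\circ\ep\|^2-\|H^\circ\|_F^2,\qquad Z^\tau H^\circ\ep,\qquad d^\tau H^\circ\ep,\qquad \|\tilde HZ\|_F
\]
are all $o_p(1)$. Also
\[
\log\det(I-t\tilde H)-\sum_i\log(1-td_i)=-\tfrac12t^2\tr\{(H^\circ)^2\}+o(1).
\]
Hence $\log\cL_f\{(-t\tilde H,v_b);\ep\}$ equals, up to $o_p(1)$,
\begin{align*}
&t\{\psi(\ep)^\tau H^\circ\ep+d^\tau\chi(\ep)\}
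-\tfrac12t^2\big[J_{11}\|H^\circ\|_F^2+\tr\{(H^\circ)^2\}+J_{22}\|d\|^2\big]\\
&\qquad-b^\tau Z^\tau\{\psi(\ep)-tJ_{12}d\}-\tfrac12J_{11}\|b\|^2 .
\end{align*}
The likelihood ratios are uniformly integrable, and the displayed expression is $O_p(1)$ uniformly for bounded $b$. So the approximation may be inserted in (\ref{quot}) with $S=B_{2R}$. Let $R\to\infty$, use Lemma \ref{l4}(i), and evaluate the Gaussian integrals. This gives
\[
L_{f,a}(\ep)=\exp(tV_n-t^2\iota/2)+o_p(1),
\]
where
\[
V_n=\psi(\ep)^\tau H^\circ\ep+d^\tau\chi(\ep)-(J_{12}/J_{11})\,d^\tau ZZ^\tau\psi(\ep)=O_p(1).
\]
By uniform integrability, every subsequential limit $V$ of $V_n$ satisfies $E\exp(tV-t^2\iota/2)=1$ for all $t$. Thus $V_n$ converges in law to $N(0,\iota)$. By (\ref{ideal}), $T^\circ=\exp(-t_0^2\iota/2)\cosh(t_0V_n)+o_p(1)$. By (\ref{same}), $\phi_n=1\{|V_n|>z_{\alpha/2}\sqrt\iota\}$ with probability tending to one. The power $E\{\phi_nL_{f,a}(\ep)\}$ therefore has the stated limit. \hfill$\Box$

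\section*{References}

\nh Berger, R. L. and Boos, D. D., 1994, P values maximized over a confidence set for the nuisance parameter, Journal of the American Statistical Association, 89, 1012-1016.

\nh Bickel, P. J., 1982, On adaptive estimation, Ann. Statist., 10, 647-671.

\nh Cliff, A. D. and Ord, J. K., 1973, Spatial Autocorrelation, London: Pion.

\nh Decreusefond, L. and Halconruy, H., 2019, Malliavin and Dirichlet structures for independent random variables, Stochastic Processes and their Applications, 129, 2611-2653.

\nh Dufour, J.-M., 1990, Exact tests and confidence sets in linear regressions with autocorrelated errors, Econometrica, 58, 475-494.

\nh H\'ajek, J., 1962, Asymptotically most powerful rank-order tests, Ann. Math. Statist., 33, 1124-1147.

\nh Hallin, M. and Werker, B. J. M., 2003, Semi-parametric efficiency, distribution-freeness and invariance, Bernoulli, 9, 137-165.

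\nh Jansson, M., 2008, Semiparametric power envelopes for tests of the unit root hypothesis, Econometrica, 76, 1103-1142.

\nh Jin, F. and Lee, L. F., 2019, GEL estimation and tests of spatial autoregressive models, Journal of Econometrics, 208, 585-612.

\nh Kelejian, H. H. and Prucha, I. R., 2001, On the asymptotic distribution of the Moran $I$ test statistic with applications, Journal of Econometrics, 104, 219-257.

\nh King, M. L., 1980, Robust tests for spherical symmetry and their application to least squares regression, Ann. Statist., 8, 1265-1271.

\nh Lee, J. and Robinson, P. M., 2020, Adaptive inference on pure spatial models, Journal of Econometrics, 216, 375-393.

\nh Lee, L. F., 2004, Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models, Econometrica, 72, 1899-1925.

\nh Lehmann, E. L. and Stein, C., 1949, On the theory of some non-parametric hypotheses, Ann. Math. Statist., 20, 28-45.

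\nh Preinerstorfer, D. and P\"otscher, B. M., 2017, On the power of invariant tests for hypotheses on a covariance matrix, Econometric Theory, 33, 1-68.

\nh Qin, Y., 2018, Empirical likelihood for linear models with spatial errors, arXiv:1808.08793.

\nh Robinson, P. M., 2010, Efficient estimation of the semiparametric spatial autoregressive model, Journal of Econometrics, 157, 6-17.

\nh Stone, C. J., 1975, Adaptive maximum likelihood estimators of a location parameter, Ann. Statist., 3, 267-284.

\nh Zhou, B., van den Akker, R. and Werker, B. J. M., 2019, Semiparametrically point-optimal hybrid rank tests for unit roots, Ann. Statist., 47, 2601-2638.

\end{document}
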